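\documentclass[11pt, a4paper, notitlepage]{article}

\usepackage{amsmath, amsthm, amsfonts, amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cnd}{Condition}[section]

\newcommand{\infint}{\int_{-\infty}^{\infty}}
\newcommand{\Log}{\operatorname{Log}}
\def\ex{{\rm E\,}}

\begin{document}
\title{An elementary proof of the risk bound for a spectral estimator of a
L\'evy density}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a L\'evy process of finite jump activity observed at times $1,\ldots,n,$
Gugushvili constructed an estimator of the L\'evy density and showed that its
mean integrated square error is $O((\log n)^{-\beta}),$ uniformly over a class
of symmetric densities of smoothness $\beta.$ We give a short proof of this
theorem for the same estimator and the same tuning parameters. The error is
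bounded sample by sample, after which the only probabilistic step is to compute
the variance of a sample mean. The proof needs neither symmetry nor
integrability of the Fourier transform of the L\'evy density. It also gives the
known bounds for the estimators of the drift, the diffusion coefficient and the
jump intensity.
\end{abstract}

\section{Introduction}

A L\'evy process of finite jump activity is the sum of a linear drift, a
multiple of a Brownian motion and an independent compound Poisson process, see
e.g.\ \cite{sato}. Suppose that the jumps arrive with intensity $\lambda$ and
that their sizes have density $f,$ so that the L\'evy density is
$\rho=\lambda f.$ Write $\phi_g(t)=\int e^{itx}g(x)dx$ for the Fourier transform
of a function $g.$ An increment $X$ of the process over a unit of time then has
characteristic function $\phi_X=e^{\psi},$ where
\begin{equation}
\label{lk}
\psi(t)=p(t)+\phi_{\rho}(t),\qquad
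p(t)=-\lambda+i\gamma t-\frac{\sigma^2t^2}{2}.
\end{equation}
Observing the process at times $1,\ldots,n$ amounts to observing independent
copies $X_1,\ldots,X_n$ of $X.$ From these one wishes to recover the triplet
$(\gamma,\sigma^2,\rho).$

The spectral method does this in three steps. It estimates $\psi$ on a bounded
interval, extracts the coefficients of $p$ by integration against suitable
kernels, and applies Fourier inversion to what is left. Belomestny and Rei\ss{}
\cite{br06} introduced the method for option price data. Gugushvili \cite{gug09}
adapted it to direct observations. The main result of that paper, Theorem~3.1,
bounds the mean integrated square error of the resulting estimator of $\rho$ by
a multiple of $(\log n)^{-\beta}.$ Its proof rests on an entropy bound for an
empirical process, a lemma on the turns that the empirical characteristic
function makes around zero, and three separate risk bounds for
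$\sigma^2,\lambda$ and $\gamma.$ Each of these risk bounds, and the main theorem
once more, requires a linearisation of the logarithm and a treatment of an
exceptional event.

A later exposition of the method, without the symmetry assumption made in
\cite{gug09}, is \cite{br15}, and an extension to quasi-infinitely divisible
laws is \cite{pr25}. The arguments known to us in this area control the
empirical characteristic function uniformly in one of two ways. The first is a
maximal inequality from empirical process theory, as in Theorem~4.1 of
\cite{nr09} and Theorem~2.2 of \cite{gug12}. The second, which is more
elementary, combines Hoeffding's inequality, a union bound over a grid and a
bound on a random Lipschitz constant. See Proposition~3.3 of \cite{br15},
Section~6.1 of \cite{dk17} and, recently, Lemma~3 of \cite{pr26}.

In this note we prove Theorem~3.1 of \cite{gug09} with neither of these tools.
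We show that for all large $n$ and \emph{every} sample, the error of the
estimator of $\psi$ is at most a deterministic multiple of
\begin{equation*}
\int_{-1/h}^{1/h}|\phi_{emp}'(t)-\phi_X'(t)|dt,
\end{equation*}
where $\phi_{emp}$ is the empirical characteristic function and $h$ is the
bandwidth. The integrand is the modulus of a centred sample mean, so that its
second moment is immediate. Since the bound holds also when the logarithm of
$\phi_{emp}$ is undefined, no probability of an exceptional event has to be
estimated. Nor are there turns to count or remainders of a linearisation to
bound. A second deterministic inequality handles $\sigma^2,\lambda$ and $\gamma$
together, and Plancherel's identity finishes the proof.

The ingredients are familiar, and our contribution is the way they are combined.
The error decomposition behind Lemma~\ref{lem-coef} is that of
\cite{br06,gug09}. Comparison of two distinguished logarithms through a ratio
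close to one is used in \cite{vegs07,gug09}, and the derivative $\phi_{emp}'$
serves in \cite{dk17} to represent the distinguished logarithm. Bounding a
supremum by the integral of a derivative is the classical one-dimensional
Sobolev inequality. Compared with the sharpest bounds cited above it loses a
power of $1/h,$ which is harmless here because $1/h$ is of order
$\sqrt{\log n}.$

Section~\ref{sec-par} gives the conditions and recalls the estimators of
$\sigma^2,\lambda$ and $\gamma.$ Section~\ref{sec-rho} recalls the estimator of
$\rho$ and states the main theorem. Section~\ref{sec-proofs} contains the
proofs, which use no result from the statistical papers mentioned above.

\section{Estimation of $\sigma,\lambda$ and $\gamma$}
\label{sec-par}

Fix positive numbers $\beta,\Gamma,\Sigma,\Lambda,K,L$ and $C,$ and let
$n\geq2.$ The conditions below are those of \cite{gug09}, except that $\sigma=0$
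is allowed and that smoothness of $\rho$ is left to the statements of the
theorems.

\begin{cnd}
\label{cnd-triplet}
We have $|\gamma|\leq\Gamma,$ $0\leq\sigma\leq\Sigma$ and $\rho=\lambda f,$
where $0<\lambda\leq\Lambda$ and $f$ is a probability density with
$\int x^2f(x)dx\leq K.$
\end{cnd}

\begin{cnd}
\label{cnd-tuning}
The bandwidth is $h=(\eta\log n)^{-1/2}$ for a fixed $\eta\in(0,\Sigma^{-2}).$
The truncation level is $M_n=m_nh^{-2},$ where $0<m_n\rightarrow\infty$ and
$m_n=o(\log n).$
\end{cnd}

\begin{cnd}
\label{cnd-kernels}
The kernels $u,v$ and $w$ are continuous real functions supported on $[-1,1].$
Each of them is $O(|t|^{\beta})$ as $t\rightarrow0,$ and
\begin{gather*}
\int_{-1}^1u(t)dt=-1,\qquad \int_{-1}^1t^2u(t)dt=0,\qquad
\int_{-1}^1tw(t)dt=1,\\
\int_{-1}^1v(t)dt=0,\qquad \int_{-1}^1t^2v(t)dt=-2.
\end{gather*}
\end{cnd}

By the last condition there is a constant $A$ such that
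\begin{equation}
\label{kernelbound}
|u(t)|+|v(t)|+|w(t)|\leq A|t|^{\beta},\qquad |t|\leq1.
\end{equation}
The symbol $\lesssim$ denotes an inequality up to a factor that may depend on
the fixed numbers above, on $\eta,$ on the sequence $(m_n)$ and on the kernels,
but not on $n$ or on the triplet.

Put $I=[-1/h,1/h]$ and $\phi_{emp}(t)=n^{-1}\sum_{j=1}^ne^{itX_j}.$ If
$\phi_{emp}$ has no zero in $I,$ there is exactly one continuous function on $I$
that vanishes at the origin and has exponential $\phi_{emp},$ see Theorem~7.6.2
of \cite{chung}. This is the distinguished logarithm $\Log\phi_{emp}.$ Consider
the square
\begin{equation*}
Q_n=\{z\in\mathbb{C}:|\Re z|\leq M_n,\ |\Im z|\leq M_n\},
\end{equation*}
and let $\tau_n:\mathbb{C}\rightarrow Q_n$ apply the map
$x\mapsto\max\{\min\{M_n,x\},-M_n\}$ to the real and to the imaginary part. The
exponent $\psi$ is estimated by
\begin{equation*}
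\psi_n(t)=\tau_n(\Log\phi_{emp}(t)),\qquad t\in I.
\end{equation*}
If $\phi_{emp}$ does have a zero in $I,$ the undefined quantities are given
arbitrary values in \cite{gug09}. For instance, one may keep the truncated
$\log|\phi_{emp}|$ as the real part and assign any value to the argument before
truncating it, or one may put $\psi_n=0.$ The choice is immaterial, because for
such samples we only use that $\psi_n$ takes values in $Q_n.$

In this notation the estimators of \cite{gug09} are
\begin{equation}
\label{estimators}
\begin{gathered}
\tilde{\lambda}_n=h\int_I\Re(\psi_n(t))u(ht)dt,\qquad
\tilde{\gamma}_n=h^2\int_I\Im(\psi_n(t))w(ht)dt,\\
\tilde{\sigma}_n^2=h^3\int_I\Re(\psi_n(t))v(ht)dt.
\end{gathered}
\end{equation}
The next statement contains Theorems 2.1, 2.2 and 2.4 of \cite{gug09}. For us it
is a by-product, and the proof of the main theorem does not use it.

\begin{thm}
\label{thm-par}
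Under Conditions \ref{cnd-tuning} and \ref{cnd-kernels}, uniformly over the
triplets that satisfy Condition \ref{cnd-triplet} and
\begin{equation}
\label{l1}
\infint|t|^{\beta}|\phi_f(t)|dt\leq L,
\end{equation}
we have
\begin{gather*}
\ex[(\tilde{\lambda}_n-\lambda)^2]\lesssim(\log n)^{-\beta-1},\qquad
\ex[(\tilde{\gamma}_n-\gamma)^2]\lesssim(\log n)^{-\beta-2},\\
\ex[(\tilde{\sigma}_n^2-\sigma^2)^2]\lesssim(\log n)^{-\beta-3}.
\end{gather*}
\end{thm}

\section{Estimation of $\rho$}
\label{sec-rho}

By \eqref{lk} we have $\phi_{\rho}=\psi-p.$ Replacing both terms by their
estimators and inverting over $I$ leads to
\begin{equation}
\label{rhohat}
\hat{\rho}_n(x)=\frac{1}{2\pi}\int_Ie^{-itx}(\psi_n(t)-p_n(t))dt,\qquad
p_n(t)=-\tilde{\lambda}_n+i\tilde{\gamma}_nt-\frac{\tilde{\sigma}_n^2t^2}{2}.
\end{equation}
Written out term by term, this is the estimator (13) of \cite{gug09} with the
sinc kernel prescribed there, whose Fourier transform is $1_{[-1,1]}.$ On
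samples for which $\Log\phi_{emp}$ is undefined, the choice $\psi_n=0$
corresponds to the convention $\hat{\rho}_n=0.$ The risk of the estimator is
\begin{equation*}
\operatorname{MISE}[\hat{\rho}_n]
=\ex\left[\infint|\hat{\rho}_n(x)-\rho(x)|^2dx\right].
\end{equation*}
We can now state the main theorem.

\begin{thm}
\label{thm-rho}
Let $\mathcal{T}$ be the set of triplets that satisfy Condition
\ref{cnd-triplet} and
\begin{equation}
\label{l2}
\infint|t|^{2\beta}|\phi_f(t)|^2dt\leq C.
\end{equation}
Under Conditions \ref{cnd-tuning} and \ref{cnd-kernels},
\begin{equation*}
\sup_{(\gamma,\sigma^2,\rho)\in\mathcal{T}}\operatorname{MISE}[\hat{\rho}_n]
\lesssim(\log n)^{-\beta}.
\end{equation*}
\end{thm}

Theorem~3.1 of \cite{gug09} is the same bound, with the supremum restricted to
those triplets in $\mathcal{T}$ for which $\sigma>0,$ $\rho$ is symmetric and
\eqref{l1} holds. It is therefore a special case of Theorem~\ref{thm-rho}. Lower
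bounds are a separate matter, for which we refer to Section~4 of \cite{gug09}.

\section{Proofs}
\label{sec-proofs}

Conditions \ref{cnd-triplet}--\ref{cnd-kernels} are in force throughout. We
begin with two lemmas. The first one contains all the probability that is
needed.

\begin{lem}
\label{lem-psi}
Let $\varepsilon_n=\sup_{t\in I}|\psi_n(t)-\psi(t)|.$ Then
\begin{equation*}
\ex[\varepsilon_n^2]\lesssim(\log n)^5\,n^{\eta\Sigma^2-1}.
\end{equation*}
In particular, $\ex[\varepsilon_n^2]\lesssim h^{2\beta+2}.$
\end{lem}

\begin{proof}
Since $|\phi_{\rho}|\leq\lambda\leq\Lambda,$ formula \eqref{lk} shows that for
$t\in I$
\begin{equation}
\label{apriori}
|\psi(t)|\leq2\Lambda+\frac{\Gamma}{h}+\frac{\Sigma^2}{2h^2},\qquad
\frac{1}{|\phi_X(t)|}\leq e^{2\Lambda+\Sigma^2/(2h^2)}
=e^{2\Lambda}n^{\eta\Sigma^2/2}.
\end{equation}
As $M_nh^2\rightarrow\infty,$ there is an $n_0,$ the same for all triplets, such
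that $M_n\geq1$ and $\psi(I)\subset Q_n$ for $n\geq n_0.$ For the finitely many
$n<n_0$ the first bound in \eqref{apriori} and $|\psi_n|\leq\sqrt{2}M_n$ give
$\varepsilon_n\lesssim1,$ which suffices. So let $n\geq n_0,$ and put
\begin{equation*}
z(t)=\frac{\phi_{emp}(t)-\phi_X(t)}{\phi_X(t)},\qquad
D_n=e^{2\Lambda}n^{\eta\Sigma^2/2}\int_I|\phi_{emp}'(t)-\phi_X'(t)|dt.
\end{equation*}
Here $\phi_X$ is continuously differentiable, because
\begin{align*}
\ex[X^2]&=\left(\gamma+\lambda\infint xf(x)dx\right)^2+\sigma^2
+\lambda\infint x^2f(x)dx\\
&\leq(\Gamma+\Lambda\sqrt{K})^2+\Sigma^2+\Lambda K.
\end{align*}
The numerator of $z$ vanishes at the origin and is thus the integral of its
derivative. Together with \eqref{apriori} this gives $|z|\leq D_n$ on $I.$

We claim that for every sample
\begin{equation}
\label{key}
\varepsilon_n\leq6M_nD_n.
\end{equation}
If $D_n>1/2,$ this holds because $\psi_n$ and $\psi$ both take values in $Q_n,$
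which has diameter less than $3M_n.$ If $D_n\leq1/2,$ consider $\psi+\log(1+z),$
with the principal branch of the logarithm. This function is continuous on $I,$
vanishes at the origin and has exponential $\phi_{emp},$ so it is
$\Log\phi_{emp}.$ The map $\tau_n$ does not increase distances and fixes
$\psi(t),$ whence
\begin{equation*}
|\psi_n(t)-\psi(t)|\leq|\log(1+z(t))|\leq2|z(t)|\leq2D_n,\qquad t\in I.
\end{equation*}
This proves \eqref{key}.

Finally, $\phi_{emp}'(t)$ is the average of the i.i.d.\ variables
$iX_je^{itX_j},$ which have mean $\phi_X'(t).$ Hence
$\ex[|\phi_{emp}'(t)-\phi_X'(t)|^2]\leq\ex[X^2]/n,$ and by \eqref{key} and the
Cauchy-Schwarz inequality
\begin{equation*}
\ex[\varepsilon_n^2]\leq36M_n^2\,e^{4\Lambda}n^{\eta\Sigma^2}\,
\frac{4}{h^2}\,\frac{\ex[X^2]}{n}.
\end{equation*}
By Condition \ref{cnd-tuning} we have $M_n^2h^{-2}\lesssim(\log n)^5,$ which
gives the first assertion. The second follows since $\eta\Sigma^2<1.$
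\end{proof}

The second lemma is deterministic. It measures the errors of the three
coefficients on the scale on which they contribute to $p_n-p$ on $I.$

\begin{lem}
\label{lem-coef}
For every sample,
\begin{align*}
R_n&:=|\tilde{\lambda}_n-\lambda|+\frac{|\tilde{\gamma}_n-\gamma|}{h}
+\frac{|\tilde{\sigma}_n^2-\sigma^2|}{h^2}\\
&\leq2A\varepsilon_n+A\Lambda h^{\beta+1}\int_I|t|^{\beta}|\phi_f(t)|dt.
\end{align*}
\end{lem}

\begin{proof}
If $\psi_n$ is replaced by $p$ in \eqref{estimators}, then by the substitution
$s=ht$ and Condition \ref{cnd-kernels} the three expressions equal
$\lambda,\gamma$ and $\sigma^2.$ Subtracting and using \eqref{kernelbound}, we
get
\begin{equation*}
R_n\leq Ah\int_I|ht|^{\beta}|\psi_n(t)-p(t)|dt.
\end{equation*}
On $I$ we have $|\psi_n-p|\leq\varepsilon_n+\Lambda|\phi_f|$ by \eqref{lk}.
Since $h\int_I|ht|^{\beta}dt\leq2,$ the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-par}]
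The two lemmas and \eqref{l1} give $\ex[R_n^2]\lesssim h^{2\beta+2}.$ As
$h^2=(\eta\log n)^{-1},$ this contains all three bounds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-rho}]
By the Cauchy-Schwarz inequality and \eqref{l2}, the integral in
Lemma~\ref{lem-coef} is at most $(2C/h)^{1/2}.$ Thus
\begin{equation}
\label{rn}
R_n^2\lesssim\varepsilon_n^2+h^{2\beta+1}.
\end{equation}
The function $\phi_{\rho}$ is bounded, so by \eqref{l2} it is square integrable,
and then so is $\rho.$ By \eqref{lk} and \eqref{rhohat} the Fourier transform of
$\hat{\rho}_n-\rho$ equals $-\phi_{\rho}$ outside $I.$ On $I$ it equals
$(\psi_n-\psi)-(p_n-p),$ which has modulus at most $\varepsilon_n+R_n.$
Plancherel's identity, \eqref{l2} and \eqref{rn} now yield
\begin{align*}
2\pi\infint|\hat{\rho}_n(x)-\rho(x)|^2dx
&\leq\frac{2}{h}(\varepsilon_n+R_n)^2
+\Lambda^2\int_{|t|>1/h}|ht|^{2\beta}|\phi_f(t)|^2dt\\
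&\lesssim\frac{\varepsilon_n^2}{h}+h^{2\beta}.
\end{align*}
Taking expectations and applying Lemma~\ref{lem-psi}, we conclude that
$\operatorname{MISE}[\hat{\rho}_n]\lesssim h^{2\beta}=(\eta\log n)^{-\beta},$
with a constant that does not depend on the triplet.
\end{proof}

\end{document}
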